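# Occlusion and Optimality Guarantees for Multilabel Segmentation with Shape Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimality guarantee of double expansion does not cover the shape prior. We ask whether the model's ban on occlusion is what stands in the way. Under the ban, the energy for three objects with the symmetry prior is NP-hard to approximate even within an exponential factor. We then let $m$ objects occlude each other in a given depth order and apply the prior to their completed shapes. For nonnegative appearance costs and pairwise priors such as star shape, compactness and symmetry, we obtain a polynomial algorithm with factor $2^{m-1}$. The factor drops to $m$ if the objects share an appearance model. It drops to 2, with one graph cut, if at most two objects can cover any pixel. For every fixed $m\ge3$, improving on $2^{m-1}$ is NP-hard, already for star shapes defined by consistent digital rays on the pixel grid.

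## 1 Introduction

Shape priors are a common way to regularize image segmentation. For a single object, the star [22] and compact [4] priors can be optimized exactly with a graph cut. For several objects one usually resorts to move making [1, 13, 14]. In [10], Gorelick, Li and Veksler formulate a multi-object energy with star, compact or symmetry priors and optimize it with *double expansion*. They prove an approximation bound, but only for the energy without its shape term.

The energy in [10] prohibits occlusion, because it is unclear what a prior should say about a hidden part. The prohibition looks like a simplification. We ask whether it is one: *how does the treatment of occlusion affect the guarantee that an algorithm can have?*

We compare three treatments. If occlusion is *forbidden*, no useful guarantee is possible for three symmetric objects, unless P = NP. If a general pairwise prior is *waived* on hidden parts, no constant factor is possible even for two objects. If the prior is applied to *completed* shapes in a given depth order, there is a factor $\rho$ that does not depend on the image size or the strength of the prior. Appearance costs are nonnegative throughout.

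We compute $\rho$ from the number of objects, the sharing of appearance models between consecutive objects, and the number of objects that can overlap. For general pairwise priors it is the best possible factor. This assumes P $\ne$ NP, and also the Unique Games Conjecture when $\rho\le3$. The largest value, $2^{m-1}$, is already needed for stars.

Completed shapes go back to the layered model of [18], which is optimized variationally in [7] and combined with shape priors in [21]. We know of no earlier approximation guarantee for such models. In [5] they optimize two mutually exclusive regions exactly. In [9] they find a maximum weight union of a fixed number of disjoint stars in polynomial time, and in [2] they show NP-hardness for unions of overlapping elementary shapes. In [6] they prove that partitioning with abstract submodular costs is inapproximable. We obtain this behavior from three mirror axes on a grid.

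Also related is threshold rounding for covering problems with submodular costs [15], which is essentially our algorithm when appearance is shared. Visibility constraints are Horn clauses after complementing the variables. Random thresholds for such clauses are used in [23], and in [11] fractional values double along chains of clauses. We combine these ideas using depth-dependent thresholds, and match the resulting factor exactly by a reduction.

## 2 Energy

Let $\mathcal P$ be the set of pixels and $\mathcal N$ the 4- or 8-neighborhood system of unordered pairs. The labels are $0,1,\dots,m$, where 0 is the background and $m\ge2$. Label $l$ has appearance cost $u_p(l)\ge0$ at pixel $p$. All costs are rational and part of the input.

The prior of object $i$ is a set $\mathcal S^i$ of ordered pixel pairs. If the object occupies $Y\subseteq\mathcal P$, its boundary and shape cost is

$$F_i(Y)=\sum_{\{p,q\}\in\mathcal N}w_{pq}\,\big[\,|Y\cap\{p,q\}|=1\,\big]+K\sum_{(p,q)\in\mathcal S^i}[\,q\in Y,\ p\notin Y\,], \tag{1}$$

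where $w_{pq},K>0$. All three priors in [10] have this form. For the star prior, $p$ is the neighbor of $q$ toward the center. For the symmetry prior, $\mathcal S^i$ contains every pair of mirror pixels in both orders. A *general* prior has arbitrary $\mathcal S^i$.

### 2.1 Forbidden Occlusion

For a labeling $\mathbf x$, let $X_i=\{p:x_p=i\}$. The energy of [10] is

$$f(\mathbf x)=\sum_p u_p(x_p)+\sum_{i=1}^m F_i(X_i) \tag{2}$$

if no two neighbors have different foreground labels, and $f(\mathbf x)=\infty$ otherwise.

### 2.2 Waived Prior

Now order the objects by depth, with object 1 in front and the background behind object $m$. The *waived* energy of $\mathbf x$ has the same appearance term and charges $w_{pq}$ whenever $x_p\ne x_q$. It charges $K$ for $(p,q)\in\mathcal S^i$ only if $x_q=i$ and label $x_p$ is behind $i$.

### 2.3 Completed Shapes

Alternatively, represent object $i$ by its whole shape $Y_i$, including the hidden part. The shapes $\mathbf Y=(Y_1,\dots,Y_m)$ may overlap. The visible label $x_p(\mathbf Y)$ is the smallest $i$ with $p\in Y_i$, or 0 if there is none. The energy is

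$$E(\mathbf Y)=\sum_p u_p(x_p(\mathbf Y))+\sum_{i=1}^m F_i(Y_i). \tag{3}$$

On shapes that neither overlap nor touch, (3) equals (2).

We allow hard constraints $I_i\subseteq Y_i\subseteq O_i$, for example a scribble and a bounding box. Let $A_p=\{i:p\in O_i\}$. An *overlap bound* is a number $d\in\{2,\dots,m\}$ with $|A_p|\le d$ for all $p$.

We also divide the objects into *groups*. Objects in a group are consecutive in depth and have the same appearance costs. The background is a group of its own. Singleton groups and $d=m$ are always a valid choice.

## 3 Optimization

**Optimization without Occlusion:** We first explain why the guarantee in [10] cannot be extended to the full energy (2) by any efficient algorithm. Mirror images about nearby axes are shifted copies of each other. Keeping these copies apart encodes a coloring problem.

**Theorem 3.1** *Let three objects share an appearance model and have the symmetry prior with given vertical axes, and let $w_{pq}=1$. It is NP-hard to approximate the minimum of (2) within a factor of $2^{|\mathcal P|}$.*

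*Proof.* We reduce from planar 3-colorability, which is NP-complete [8]. By [20], a planar graph can be drawn in polynomial time on an integer grid of polynomial size as follows. Vertices are disjoint horizontal bars. Edges are non-overlapping vertical segments that join the bars of their endpoints and meet no other bar.

Scale the drawing by 1000 and extend every bar by 300 at both ends. Replace each edge by three *lanes*, at horizontal offsets $-200,0,200$, one for each color.

Let $(\gamma_1,\gamma_2,\gamma_3)=(0,10,30)$. The reflection for object $i$ sends column $\kappa$ to $\gamma_i-\kappa$. The six differences $\gamma_i-\gamma_j$ with $i\ne j$ are distinct nonzero multiples of 10.

Consider the lane for color $k$ of an edge with upper endpoint $u$ and lower endpoint $v$. Let $\kappa$ be its column, $r$ its middle row, and $i,j$ the other two colors. Draw

- a leg from the bar of $u$ down to row $r+2$, in column $\kappa$;
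- a *connector* from row $r+2$ to row $r-2$, in column $\kappa'=\kappa+\gamma_i-\gamma_k$;
- a leg from the bar of $v$ up to row $r-2$, in column $\kappa''=\kappa'+\gamma_k-\gamma_j$.

A *piece* is a connector, or a bar with all its legs. Pieces are connected and pairwise nonadjacent. Pixels of different pieces are more than 100 apart unless they belong to the same lane.

Place the drawing to the left of column $-100$, in an image containing all three of its reflections. On the pieces, the background costs $H$. In each lane for color $k$, reflect the middle pixel of the connector about axis $k$ and *mark* the resulting pixel. At marked pixels every foreground label costs $H$. All other appearance costs are zero. Set $K=H=2^{|\mathcal P|}|\mathcal N|+1$.

Suppose $f(\mathbf x)<H$. Each piece is foreground, and it has a single label because different objects cannot touch. Its reflection about the axis of that label has the same label. In the lane above, the marked pixel prevents the connector from having label $k$.

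The reflected connector and upper leg are in the same column exactly when $u$ has label $k$ and the connector has label $i$. They would then share a pixel, which is impossible. Similarly, it is impossible that $v$ has label $k$ and the connector has label $j$. Thus $u$ and $v$ do not both have label $k$, and the bars are properly colored.

Conversely, take a proper coloring. Give the connector label $i$ if $u$ does not have color $k$, and label $j$ otherwise. Let each object consist of its pieces and their reflections. In every lane, the reflected connector is at least 10 columns from both reflected legs, and the legs are four rows apart. Reflections shift pieces relative to each other by at most 30, so no other contact occurs. No marked pixel is covered. Hence $f(\mathbf x)\le|\mathcal N|$, and a $2^{|\mathcal P|}$-approximation decides colorability. ∎

**Optimization with Completed Shapes:** We now turn to (3). For a label $j$, let $\Phi_j$ be the set of objects in groups strictly in front of the group of $j$. In particular, $\Phi_0=\{1,\dots,m\}$.

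Relax the indicator of $p\in Y_i$ to $y_{p,i}\in[0,1]$, fixed to 1 on $I_i$ and to 0 outside $O_i$. Put $y_{p,0}=1$. Let $z_{p,G}\ge0$ represent the visibility of group $G$ at $p$, and let $u_p(G)$ be the common cost of its labels. We solve the linear program

$$\min\ \sum_{p,G}u_p(G)\,z_{p,G}+\sum_{i=1}^m\hat F_i(y)\quad\text{subject to}\quad z_{p,G}\ge y_{p,j}-\sum_{i\in\Phi_j}y_{p,i}\quad(j\in G), \tag{4}$$

where

$$\hat F_i(y)=\sum_{\{p,q\}\in\mathcal N}w_{pq}|y_{p,i}-y_{q,i}|+K\sum_{(p,q)\in\mathcal S^i}\max(0,\,y_{q,i}-y_{p,i}).$$

The membership and visibility indicators of any feasible $\mathbf Y$ satisfy the constraints and have value $E(\mathbf Y)$. So (4) is a lower bound on $\min E$.

To motivate the rounding, consider three objects in different groups with $y_{p,1}=y_{p,2}=s$ and $y_{p,3}=2s$. The relaxation treats object 3 as hidden and pays nothing for its appearance. Yet any common threshold in $[s,2s)$ makes it visible. A deeper object needs a larger threshold.

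For an object $j$, let $B_j$ consist of the $d-1$ rearmost objects of $\Phi_j$, or all of $\Phi_j$ if there are fewer. Let $B_0$ consist of the $d$ rearmost objects. Define, from front to back,

$$c_j=\begin{cases}1&\text{if }B_j=\emptyset,\\ \sum_{i\in B_j}c_i&\text{otherwise,}\end{cases}\qquad\qquad \rho=c_0. \tag{5}$$

Objects in a group have equal weights, and the first object $j$ of any later group has $j-1\in B_j$. Therefore $1\le c_1\le\dots\le c_m\le\rho$. The set $A_p\cap\Phi_j$ has at most $d-1$ elements if $j\in A_p$, and at most $d$ if $j=0$. It follows that

$$\sum_{i\in A_p\cap\Phi_j}c_i\le c_j\qquad\text{for all }j\in A_p\cup\{0\}. \tag{6}$$

Given an optimal solution of (4), define

$$Y_i(\theta)=\{p:\ y_{p,i}>c_i\theta\},\qquad 0\le\theta<1/\rho.$$

There are at most $m|\mathcal P|+1$ different outcomes. The algorithm returns the one with the lowest energy.

**Theorem 3.2** *For nonnegative appearance costs, priors of the form (1) and a given depth order, the algorithm runs in polynomial time and returns feasible shapes with $E(\mathbf Y)\le\rho\min E$.*

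*Proof.* The hard constraints hold because $0\le c_i\theta<1$. Choose $\theta$ uniformly at random. Since $F_i\ge0$,

$$\mathbb E\,F_i(Y_i(\theta))=\frac{\rho}{c_i}\int_0^{c_i/\rho}F_i(\{p:y_{p,i}>t\})\,dt\le\rho\int_0^1F_i(\{p:y_{p,i}>t\})\,dt=\rho\hat F_i(y).$$

Fix a pixel $p$ and a group $G$. Put $r_l=y_{p,l}/c_l$ for every label $l$, so that $r_0=1/\rho$. Let $j\in G$ maximize $r_j$. Let $r=\max_{i\in\Phi_j}r_i$, with $r=0$ if $\Phi_j$ is empty.

Group $G$ is visible at $p$ exactly when $r\le\theta<r_j$. If this interval is nonempty, then $y_{p,j}>0$, so $j\in A_p\cup\{0\}$. By (4) and (6),

$$z_{p,G}\ \ge\ c_jr_j-\sum_{i\in A_p\cap\Phi_j}c_ir_i\ \ge\ c_j(r_j-r)\ \ge\ r_j-r .$$

Thus $G$ is visible with probability at most $\rho z_{p,G}$. Summing all terms, the expected energy is at most $\rho$ times the value of (4). The best outcome is no worse. ∎

**Optimization with One Graph Cut:** If $d=2$, then $\rho=2$ for any number of objects. In this case the linear program can be avoided by doubling the variables, as in roof duality [12].

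**Theorem 3.3** *If $d=2$, a single graph cut gives feasible shapes with energy at most $2\min E$.*

*Proof.* At pixel $p$, choose $i<j$ with $A_p\subseteq\{i,j\}$, and write $y_i,y_j$ for the membership indicators. The appearance term is

$$u_p(i)\,y_i+u_p(j)\,y_j(1-y_i)+u_p(0)(1-y_i)(1-y_j).$$

Let $E^+$ be $E$ without the background terms. For two copies $\mathbf Y,\mathbf Y'$, both obeying the hard constraints, define

$$E_2(\mathbf Y,\mathbf Y')=E^+(\mathbf Y)+E^+(\mathbf Y')+\sum_p u_p(0)\big[(1-y_i)(1-y'_j)+(1-y'_i)(1-y_j)\big].$$

In the variables $y$ and $1-y'$, this is a sum of unary terms and nonnegative multiples of products $s(1-t)$. One graph cut minimizes it. Its minimum is at most $2\min E$, because $E_2(\mathbf Y,\mathbf Y)=2E(\mathbf Y)$.

Return the shapes $Y_i\cup Y_i'$. A term $s$ or $s(1-t)$ of $E^+$ that equals 1 for the union equals 1 for one of the copies. A pixel uncovered by the union is uncovered in both copies. So the returned energy is at most $E_2(\mathbf Y,\mathbf Y')$. ∎

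**Optimality of the Factor:** A *cover* of a hypergraph is a vertex set that meets every hyperedge. For $k$-uniform hypergraphs and any $\varepsilon>0$, approximating the minimum weight of a cover within $k-\varepsilon$ is NP-hard for each $k\ge4$ [16]. The same holds for $k=2,3$ under the Unique Games Conjecture [17], a proof of which is announced in [19].

We may assume that the weights $\omega_v$ are positive integers and that there is at least one hyperedge. The remaining reductions have $w_{pq}=1$ and two parameters, $M$ and $K=H$, on which the image size does not depend.

**Lemma 3.4** *Suppose a polynomial reduction from $k$-uniform hypergraphs has the following properties.*

*(a) Each cover $U$ gives a solution whose appearance and prior terms total at most $M\omega(U)$.*

*(b) For each solution of energy below $H$, one can efficiently find a cover $U$ with $M\omega(U)$ at most that energy.*

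*Then a $(k-\varepsilon)$-approximation of the energy gives a $(k-\varepsilon/2)$-approximation of the minimum cover.*

*Proof.* Boundary terms total at most $m|\mathcal N|$. Take $M\ge 2km|\mathcal N|/\varepsilon$ and $H>k(M\sum_v\omega_v+m|\mathcal N|)$. Let $\tau\ge1$ be the minimum cover weight. The approximate solution has energy at most $(k-\varepsilon)(M\tau+m|\mathcal N|)<H$. It gives a cover of weight at most $(k-\varepsilon)\tau+\varepsilon/2$. ∎

**Theorem 3.5** *Fix $m$, the groups and $d$. For general priors and any $\varepsilon>0$, approximating (3) within $\rho-\varepsilon$ is NP-hard if $\rho\ge4$. If $\rho\in\{2,3\}$, it is NP-hard under the Unique Games Conjecture.*

*Proof.* Unfold (5) into a tree $T$. The root has label 0, and a node with label $j$ has one child for each label in $B_j$. There are $\rho$ leaves. Their labels are among the $d$ rearmost objects of the first group.

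Given a $\rho$-uniform hypergraph, create a pixel $s_v$ for each vertex $v$. Allow only the leaf labels to cover it, and let the first group cost $M\omega_v$ there.

For each hyperedge, take a copy of $T$ and identify its leaves with the pixels $s_v$ of its vertices. Make each internal node a new pixel. If this node has label $j$, allow only objects in $B_j\cup\{j\}$ to cover it, and let the group of $j$ cost $H$ there. All other appearance costs are zero. For each child with label $i$, put the pair (child, parent) in $\mathcal S^i$. Arrange the pixels in one row. The overlap bound $d$ holds.

For (a), choose in each copy a path from the root to a vertex of $U$. For each step to a child with label $i$, put both parent and child in $Y_i$. No prior is violated. Every root is covered, and every other internal node on a path is covered by an object in front of its group. Internal nodes off the paths are background, at no cost. Only pixels $s_v$ with $v\in U$ pay for appearance.

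For (b), energy below $H$ means that no prior is violated and no cost $H$ is paid. Each root is then covered by some $i\in B_0$, which forces its child with label $i$ into $Y_i$. If that child is internal, it must be hidden by an object in $B_i$, and we continue. We end at a leaf $s_v$ where the first group is visible. These vertices form the required cover. Apply Lemma 3.4. ∎

**Optimization with a Waived Prior:** In the last proof, every choice passes to an object further in front, which limits the number of alternatives. Waiving the prior removes this limit.

**Theorem 3.6** *For two objects with general priors, the waived energy is NP-hard to approximate within any constant factor.*

*Proof.* Take a $k$-uniform hypergraph, for any $k\ge4$. Label 1 costs $M\omega_v$ at a pixel $s_v$. For each hyperedge $\{v_1,\dots,v_k\}$, create pixels $p_0,\dots,p_{k+1}$. Labels other than 2 cost $H$ at $p_0$, and labels other than 0 cost $H$ at $p_{k+1}$. All other appearance costs are zero. Put $(p_{t+1},p_t)$ in $\mathcal S^2$ for $0\le t\le k$, and $(s_{v_t},p_t)$ in $\mathcal S^1$ for $1\le t\le k$.

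For (a), choose $v_t\in U$ in each hyperedge. Give label 2 to $p_0,\dots,p_{t-1}$ and label 1 to $p_t$ and $s_{v_t}$. All remaining pixels are background.

For (b), the first pixel $p_t$ of a chain that does not have label 2 must have label 1. Then $1\le t\le k$, and $s_{v_t}$ has label 1 too. Apply Lemma 3.4. ∎

## 4 Applications

Below we evaluate (5) in several settings. Each factor is a guarantee for the star, compact and symmetry priors, and is optimal for general priors in the sense of Theorem 3.5. Here $\varphi_1=\varphi_2=1,\ \varphi_3=2,\dots$ are the Fibonacci numbers.

| Appearance models | Overlap bound | Factor $\rho$ |
|---|---|---|
| Arbitrary | $2$ | $2$ |
| One shared model | $d$ | $d$ |
| One per object | $3$ | $2\varphi_m$ |
| One per object | $m$ | $2^{m-1}$ |
| Groups of sizes $m_1,\dots,m_g$, front to back | $m$ | $m_1(m_2+1)\cdots(m_g+1)$ |

The reduction in Theorem 3.5 joins arbitrary pixels, so one might hope that a geometric prior avoids the exponential factor. We show that the star prior does not.

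A *ray system* gives, for each center $o$ in an $L\times L$ image, a spanning tree of the 4-connected grid rooted at $o$. We require that it is computable in polynomial time, and that the tree path $R(o,p)$ stays within distance $\eta=O(\log L)$ of the segment $op$. The consistent digital rays of [3] are an example. The star prior consists of the (parent, child) pairs of this tree. This differs from the digitization in [10], which uses all discrete lines to the image border. Theorem 3.2 covers both, while the next theorem concerns ray systems.

**Theorem 4.1** *Fix $m\ge3$, $\varepsilon>0$ and a ray system. Let $m$ objects have their own appearance models and star priors with given centers $o_i$. Let $w_{pq}=1$, with no hard constraints except $o_i\in Y_i$. It is NP-hard to approximate (3) within $2^{m-1}-\varepsilon$.*

*Proof.* We draw the trees from Theorem 3.5 with straight rays and then digitize the drawing.

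Here the root of $T$ has children with labels $1,\dots,m$, and a node with label $j\ge2$ has children with labels $1,\dots,j-1$. Each internal node has exactly one leaf child, so there are $k=2^{m-1}$ internal nodes.

Take a $k$-uniform hypergraph with vertices $1,\dots,n$ and hyperedges numbered $e=1,\dots,\mu$. Assign the vertices of $e$ bijectively to the internal nodes, so that vertex numbers increase away from the root. Write $v(e,a)$ for the vertex at node $a$.

*The drawing.* Put $o_j=(j-1,0)$. For a point $(\xi,\zeta)$ with $\zeta>0$, use the coordinates $\alpha=\xi/\zeta$ and $\beta=1/\zeta$. The rays from $o_j$ are the level sets of

$$\ell_j=\alpha-(j-1)\beta,$$

and $\beta$ increases toward the center.

Choose positive integers $\alpha_1<\dots<\alpha_n$ with no nontrivial linear relation that has at most $2m$ terms and integer coefficients bounded by $C_m$ in absolute value. The constant $C_m$ is fixed below. Choosing them greedily excludes only polynomially many values at each step, so $\alpha_n$ is polynomially bounded. Let $W=2\alpha_n$. In $(\alpha,\beta)$ coordinates, define

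$$t_v=(\alpha_v,1),\qquad s_v=(\alpha_v,(\mu+1)W),\qquad q_{e,\mathrm{root}}=(\alpha_{v(e,\mathrm{root})},\,eW).$$

If an internal node $a$ has label $j\ge2$ and parent $b$, define $q_{e,a}$ by

$$\alpha(q_{e,a})=\alpha_{v(e,a)},\qquad \ell_j(q_{e,a})=\ell_j(q_{e,b}). \tag{7}$$

From $b$ to $a$, the coordinate $\beta$ increases by $(\alpha_{v(e,a)}-\alpha_{v(e,b)})/(j-1)>0$. Hence $eW\le\beta(q_{e,a})<eW+\alpha_n$, and all the points are distinct. Moreover, $q_{e,a}$ is an interior crossing of the segments $o_jq_{e,b}$ and $o_1t_{v(e,a)}$. On the segment from $o_1$ to $t_v$, the point $s_v$ comes before all points $q_{e,a}$.

*No accidental incidences.* Fix $j\ge2$. We claim that the values $\ell_j(q_{e,b})$ are distinct, as $e$ ranges over hyperedges and $b$ over nodes that have a child with label $j$.

First, $\ell_j(q_{e,b})+(j-1)eW$ is a convex combination of the numbers $\alpha_v$ along the path from the root to $b$. Its coefficients are positive rationals that depend only on $b$ and $j$. This is clear at the root. If $b$ has label $i>j$ and parent $b'$, put $\lambda=(j-1)/(i-1)\in(0,1)$. The identity $\ell_j=(1-\lambda)\alpha+\lambda\ell_i$ and (7) give the induction step

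$$\ell_j(q_{e,b})+(j-1)eW=(1-\lambda)\alpha_{v(e,b)}+\lambda\big(\ell_i(q_{e,b'})+(i-1)eW\big).$$

These combinations lie in $(0,\alpha_n]$, so different hyperedges give different values of $\ell_j$. Within a hyperedge, different paths have different vertex sets, each of size at most $m$. Equal values would therefore give a nontrivial relation among at most $2m$ of the $\alpha_v$. After clearing denominators, its coefficients are bounded by a constant depending only on $m$. Taking this constant as $C_m$ proves the claim.

Consequently, among the points of nodes with label $j$, the line $o_jq_{e,b}$ contains only the point of the child of $b$ in hyperedge $e$.

*Digitization.* The Cartesian coordinates of all points, including the centers, have polynomially bounded numerators and denominators. So there is a polynomially bounded integer $D$ such that all coordinates lie in $[0,D]$, and each of the following is either zero or at least $1/D$:

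- the distance between two points, or the difference of their heights;
- the distance from a point to a line through two points;
- the sine of the angle between two such lines.

Scale by an integer $\Lambda$ and take the image $[0,D\Lambda]^2$. Put $h_0=1$ and $h_{r+1}=2D(h_r+\eta)$. Since $h_m+\eta\le(3D)^m(1+\eta)$ and $\eta=O(\log(D\Lambda))$, a polynomially bounded $\Lambda$ satisfies

$$\Lambda/D>2(h_m+\eta). \tag{8}$$

Let $R_v$ be the digital ray from $o_1$ to a pixel nearest $t_v$. For $s_v$, and for each root point with vertex $v$, take the first pixel of $R_v$ in the row nearest to that point. Call these pixels $\tilde s_v$ and $\tilde q_{e,\mathrm{root}}$. Two strips of half-width $h$ around crossing lines of the drawing intersect within distance $2Dh$ of the crossing. The line through the centers is horizontal, so the same bound applies when one strip is horizontal. These pixels therefore have error at most $h_1$.

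Now let an internal node $a$ have label $j$ and parent $b$, and suppose $\tilde q_{e,b}$ has error at most $h_r$. The paths $R(o_j,\tilde q_{e,b})$ and $R_{v(e,a)}$ stay in strips of half-width $h_r+\eta$ around their ideal lines. By (8), each path has its endpoints on opposite sides of the other strip. The paths thus join the two pairs of opposite sides of the parallelogram where the strips intersect, so they meet. Being 4-connected, they share a pixel. Take it as $\tilde q_{e,a}$. Its error is at most $h_{r+1}$.

All errors are at most $h_m$. By (8), the chosen pixels are distinct. Also, one of these digital rays contains a chosen pixel only if its ideal line contains the corresponding ideal point. Finally, $\tilde s_v$ precedes every $\tilde q_{e,a}$ on $R_v$, since the latter lie in higher rows.

*The energy.* At $\tilde q_{e,a}$, the label of node $a$ costs $H$. At $\tilde s_v$, label 1 costs $M\omega_v$. All other appearance costs are zero. We verify Lemma 3.4.

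For (a), let $Y_1=\bigcup_{v\in U}R_v$. It contains $\tilde s_v$ only for $v\in U$. For each hyperedge $e$, choose a path from the root to an internal node whose vertex is in $U$. Start with $Y_j=\{o_j\}$ for $j\ge2$, and add $R(o_j,\tilde q_{e,b})$ for each step from $b$ to a child with label $j$. All shapes are stars.

Each pixel $\tilde q_{e,a}$ on a chosen path is covered by an object in front of the label of $a$. This is the next label on the path, or object 1 at the last node. A node with label $j$ off the paths has its pixel outside $Y_j$, since there are no accidental incidences. So no cost $H$ is paid.

For (b), energy below $H$ forces all shapes to be stars and all root pixels to be covered. Start at a root, and let $j$ be the visible object at the current pixel $\tilde q_{e,b}$. If $j=1$, then $\tilde s_{v(e,b)}\in Y_1$. Otherwise, the pixel of the child of $b$ with label $j$ lies in $Y_j$. It must be hidden by an object in front of $j$, and we continue from there. The labels decrease, so we eventually reach object 1. Hence $\{v:\tilde s_v\in Y_1\}$ is a cover, and each of its vertices pays $M\omega_v$. ∎

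## 5 Conclusions

We show that the treatment of occlusion determines which guarantees are possible for multilabel segmentation with shape priors. Forbidding occlusion makes three symmetric objects inapproximable, and waiving a general prior on hidden parts rules out every constant factor. Completing the shapes in a given depth order gives the factor (5). It is optimal for general priors under the stated assumptions, and its largest value $2^{m-1}$ is optimal for digital stars when $m\ge3$. Two questions remain open: whether stars with a shared appearance model admit a factor below $m$, and whether graph cuts alone can attain $\rho$ when three or more objects overlap.
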